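# Value Prediction Characterizes Agnostic Reinforcement Learning with Hybrid Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic policy learning, a learner must compete with the best member of a policy class, with no realizability or completeness assumption. Krishnamurthy, Li and Sekhari showed that this can take exponentially many samples with a local simulator or with an exploratory reset distribution. They also showed that the two together, called *hybrid resets*, suffice in Block MDPs. We determine what hybrid resets can do in general. The answer is given by the *prediction complexity* $D$: the number of simulator queries needed to predict the value of one randomly drawn policy from one state, without resets.

1. For every class of concentrable environments, competing with $N$ policies in mixtures of its members takes $\min\{N,D\}$ queries. This holds up to logarithms, polynomial factors in the standard parameters, and a polynomial change of accuracy. The lower bound covers randomized and improper learners.
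2. If a small policy emulator exists on states that the simulator can supply, then learning is sample-efficient. No procedure for fitting the emulator is needed. Also, if for a single $N$ any $N$ policies can be evaluated with somewhat fewer than $N$ queries, then the cost of learning is polylogarithmic in the size of the policy class.
3. Learning is sample-efficient whenever the part of the MDP reachable from each single state is pushforward coverable and the resets cover the comparator. This includes mixtures of arbitrarily many unrelated low-rank MDPs.

## 1 Introduction

Supervised learning can compete with the best hypothesis in a class without assuming that any hypothesis is correct. Reinforcement learning (RL) has few guarantees of this kind. The classical policy search methods [KL02, BKSN03] need a reset distribution with good coverage, and they also need the policy class to be closed under policy improvement.

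Krishnamurthy, Li and Sekhari [KLS25] asked whether stronger access to the environment can replace the closure condition. They proved exponential lower bounds for simulators and for resets, and then combined the two into hybrid resets. In this model they learn Block MDPs under pushforward concentrability. Their algorithm fits a *policy emulator*, which is a small tabular MDP that reproduces the value of every policy in the class. They also show that emulators exist in more general MDPs, and leave open how to find them.

This raises a question that no list of tractable MDP families can settle:

> *Which property of an environment makes agnostic policy learning possible with hybrid resets?*

Our answer is a prediction problem. A predictor receives a state $x$ and a distribution $\rho$ over policies, and experiments with the simulator starting at $x$. A policy $\pi\sim\rho$ is then drawn, and the predictor must estimate $V^\pi(x)$.

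This looks much easier than policy learning. The predictor optimizes nothing, and it may be entirely wrong about a small fraction of the policies, including the best one. For example, the hard instances of [KLS25] are all easy to predict. Our contributions, summarized in Table 1, show that with hybrid resets the two problems have the same complexity.

1. **Prediction suffices.** A short elimination algorithm turns any predictor into an agnostic learner (Theorem 5).
2. **Prediction is necessary.** Any failure of prediction can be turned into a policy learning problem in which the resets cover every policy and the learner still fails (Theorem 4). These two results give the characterization (Theorem 1).
3. **Prediction is easy to establish.** It follows from the existence of emulators, or from a modest saving over evaluating policies one at a time (Theorem 2). We use this to handle MDPs in which different episodes share no structure (Theorem 3).

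| Environments | Coverage | Cost |
|---|---|---|
| Block MDPs with $S$ latent states [KLS25] | pushforward | $\widetilde O(C^4S^{24}A^{30}H^{39}/\varepsilon^{18})$ |
| Local pushforward coverability $K$ (Thm. 3a) | comparator only | $\widetilde O(KA^5C^5H^{14}/\varepsilon^{10})$ |
| An unknown model from $\mathcal G$ in each context (Thm. 3b) | comparator only | $\widetilde O(A^2C^3H^8\log(2\lvert\mathcal G\rvert)/\varepsilon^6)$ |
| Mixtures of an arbitrary class (Thm. 1) | Definition 1 | governed by $\min\{N,D\}$, above and below |

**Table 1.** Agnostic policy learning with hybrid resets. Here $C$ is the relevant coverage coefficient. Logarithms of the number of policies are omitted.

**Paper Outline.** Section 2 gives the setting and Section 3 states the results. Section 4 explains the lower bound, Section 5 presents the algorithm, and Section 6 discusses limitations. The appendices contain related work and all proofs.

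## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP $M=(\mathcal X,\mathcal A,P,R,H,d_1)$ has disjoint layers $\mathcal X_1,\dots,\mathcal X_H$ and $A\ge2$ actions. Given a state and an action, the reward and the next state are independent. The sets of states and reward values are finite, but no bound depends on their sizes. Rewards may be negative. We assume $\sum_k|r_k|\le1$ along every feasible trajectory from every state.

Policies are Markov and may be randomized, and policy classes are finite. We write $V^\pi(x)\in[-1,1]$ for the value of $\pi$ from $x$, and $J(\pi)=\mathbb E_{x\sim d_1}V^\pi(x)$. The law of $x_h$ under $\pi$ is $d_h^\pi$.

### 2.2 Interaction Model and Coverage

An *environment* is a pair $(M,\mu)$, where $\mu_h\in\Delta(\mathcal X_h)$ and $\mu_1=d_1$. There are two kinds of query, each of unit cost.

- A **local query** names a previously seen state and an action. It returns a fresh reward and next state.
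- A **reset** names a layer $h$. It returns a fresh state from $\mu_h$.

Hybrid resets allow both. A policy $\widehat\pi$ is $\varepsilon$-optimal for a class $\Pi$ if $J(\widehat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\varepsilon$. It need not belong to $\Pi$.

**Definition 1 (Concentrability).** An environment is *$C$-concentrable* for $\Pi$ if the following holds for all $\pi\in\Pi$ and $h<k$. When $x_h\sim\mu_h$ and $\pi$ is followed, the law of $x_k$ is pointwise at most $C\mu_k$.

This multi-step form goes back to Munos [Mun03]. The definition in [KLS25] imposes it only for $h=1$. The two agree when $\mu$ is generated by a mixture of policies in $\Pi$ and $\Pi$ is closed under switching policies between layers. Definition 1 is implied by pushforward concentrability, $P(\cdot\mid x,a)\le C\mu_{h+1}$, which the positive result of [KLS25] assumes.

### 2.3 Mixtures and Sample Complexity

Fix a policy class $\Pi$ and a set $\mathcal E$ of environments with common state, action and reward sets. We make two assumptions on $\mathcal E$. Every member is $C$-concentrable for $\Pi$, and $\mathcal E$ is closed under negating all rewards while keeping $\mu$.

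In many applications each episode presents a new task, such as a new level or a new prompt. We model this as follows.

**Definition 2 (Mixture).** A *mixture of $\mathcal E$* has an entry layer $\ell$, a distribution $p$ on a finite set of contexts, and an environment $(M_z,\mu^z)\in\mathcal E$ for each context $z$. An episode has three parts.

1. The initial state is $(z,x,\xi)$, where $z\sim p$ and $x\sim\mu^z_\ell$. The *tag* $\xi$ lies in a finite set and has an arbitrary law given $(z,x)$.
2. The agent chooses a sign $b\in\{\pm1\}$, receives no reward, and moves to $(z,x,b)$.
3. The episode continues in $M_z$ from $x$, with all rewards multiplied by $b$.

A reset to layer $k\ge\ell$ returns $(z,x,b)$ with $z\sim p$, $x\sim\mu^z_k$ and $b$ uniform. A *lifted policy* chooses $b$ by an arbitrary rule and then follows a member of $\Pi$.

Mixtures have horizon at most $H+1$ and are $2C$-concentrable for lifted policies. Learning in $\mathcal E$ itself corresponds to one context, $\ell=1$, and policies that choose $b=+1$. The sign makes values relevant to a decision. Without it, a class in which the same policy is always best would be trivial to learn, however complicated its dynamics.

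Let $\mathfrak n(N,\varepsilon)$ be the least number of hybrid-reset queries that suffices to find an $\varepsilon$-optimal policy with probability $2/3$, for every mixture of $\mathcal E$ and every class of at most $N$ lifted policies. The learner knows $\mathcal E$, the state space and the policy class. It does not know the initial law or the environments $(M_z,\mu^z)$.

## 3 Technical Overview of Results

### 3.1 Question 1: Which environments do hybrid resets make learnable?

**Definition 3 (Prediction Complexity).** An *$n$-query predictor* receives a state $x$ and a distribution $\rho\in\Delta(\Pi)$. It makes at most $n$ local queries starting from $x$, uses no resets, and returns a function $\widehat V_x:\Pi\to[-1,1]$. It may be randomized.

A pair $(\rho,h)$ is *$(n,\varepsilon)$-predictable* if some $n$-query predictor satisfies, in every $(M,\mu)\in\mathcal E$,
$$\mathbb E\big(\widehat V_x(\pi)-V^\pi(x)\big)^2\le\varepsilon^2 .$$
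The expectation is over $x\sim\mu_h$, the run of the predictor, and an independent $\pi\sim\rho$. The *prediction complexity* $D(\varepsilon)$ is the least $n$ for which every pair $(\rho,h)$ is $(n,\varepsilon)$-predictable.

#### ▶ Result 1: Prediction Complexity Determines Sample Complexity

**Theorem 1.** There is an absolute constant $c>0$ such that, for all $\mathcal E$ and $\Pi$ as in Section 2.3, all $N\ge2$ and all $0<\varepsilon\le1/200$,
$$\mathfrak n(N,\varepsilon)\ \ge\ \frac{c\,\varepsilon^5}{\ln(NA)}\cdot\min\big\{N,\,D(14\sqrt\varepsilon)\big\}-2,$$
$$\mathfrak n(N,\varepsilon)\ \le\ O\!\left(\frac{AC^2H^5\log^2N}{\varepsilon^4}\right)\cdot\left(1+\min\Big\{N,\,D\Big(\frac{\varepsilon}{280\,CH}\Big)\Big\}\right).$$

Both bounds are linear in the prediction complexity. Up to the stated factors, every class therefore has two regimes. With fewer than $D$ policies, nothing beats trying each one. With more than $D$ policies, the cost grows only polylogarithmically in their number.

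**Example.** Concentrability does not bound $D$. Let each layer be a copy of $\{0,1\}^H$, and let action $a\in\{0,1\}$ at layer $h$ add $a$ to coordinate $h$ modulo two. The only reward is an arbitrary $\pm1$ function of the last state and action. Uniform resets are $1$-concentrable for the $2^H$ open-loop policies.

From any initial state these policies end at distinct state-action pairs. Under uniformly random rewards and uniform $\rho$, a $k$-query predictor therefore has squared error at least $1-k2^{-H}$. Hence $D(1/2)\ge\frac34 2^H$, and Theorem 1 gives a $2^{\Omega(H)}$ lower bound at constant accuracy.

### 3.2 Question 2: Is it enough that an emulator exists?

The following definition expresses that an emulator exists on sampled states. It does not ask anyone to identify the emulator.

**Definition 4 (Emulator Scheme).** An *$(n,L,\varepsilon)$-emulator scheme* receives $(x,\rho)$, makes at most $n$ local queries, and outputs a list $\mathcal F$ of at most $e^L$ functions $\Pi\to[-1,1]$. For every environment in $\mathcal E$, every $\rho$ and every $h$, it must satisfy
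$$\mathbb E\Big[\min_{f\in\mathcal F}\ \mathbb E_{\pi\sim\rho}\big(f(\pi)-V^\pi(x)\big)^2\Big]\le\varepsilon^2\qquad\text{when }x\sim\mu_h.$$

A typical list contains the value functions of all discretized tabular MDPs on the states that the scheme has seen.

#### ▶ Result 2: Existence Implies Learnability, and Sublinear Implies Polylogarithmic

**Theorem 2.**

(a) If there is an $(n,L,\varepsilon)$-emulator scheme, then $D(2\varepsilon)\le n+H\lceil3L/\varepsilon^2\rceil$.

(b) Let $k\ge1$ and $N\ge k\ln(kA)/\varepsilon^2$. Suppose $(\rho,h)$ is $(k,\varepsilon)$-predictable for every $h$ whenever $\rho$ is uniform on a list of $N$ members of $\Pi$, with repetitions allowed. Then $D(2\varepsilon)\le k$.

**Corollary 1.** Consider a sequence of pairs $(\mathcal E,\Pi)$ with $C$, $A$ and $H$ polynomial in a size parameter. Let "polynomial" refer to that parameter and $1/\varepsilon$. The following are equivalent.

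1. The sample complexity $\mathfrak n(N,\varepsilon)$ is at most a polynomial times $\operatorname{polylog}N$.
2. The prediction complexity $D(\varepsilon)$ is polynomial.
3. For every $\varepsilon$ there is an emulator scheme with polynomial $n$ and $L$.
4. For every $\varepsilon$, the hypothesis of Theorem 2(b) holds for some polynomial $k$ and $N$.

### 3.3 Question 3: Must different episodes share structure?

A predictor sees only states reachable from its starting point. Structural assumptions are therefore needed only there.

**Definition 5 (Local Pushforward Coverability).** An MDP has *local pushforward coverability* at most $K\ge1$ if, for every $x\in\mathcal X_h$ and every $k>h$,
$$\sum_{y'\in\mathcal X_k}\ \max_{y,a}P(y'\mid y,a)\le K .$$
The maximum is over all actions and all $y\in\mathcal X_{k-1}$ reachable from $x$.

#### ▶ Result 3: Local Structure Suffices

**Theorem 3.** Let $\Pi$ be any policy class, and let $\pi^\star\in\Pi$ satisfy $d_h^{\pi^\star}\le C\mu_h$ for all $h$. In each case below, an algorithm with hybrid resets returns $\widehat\pi\in\Pi$ with $J(\widehat\pi)\ge J(\pi^\star)-\varepsilon$, with probability at least $1-\delta$.

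(a) The MDP has local pushforward coverability at most $K$. The number of queries is
$$\widetilde O\big(KA^5C^5H^{14}\varepsilon^{-10}\log|\Pi|\big).$$

(b) States are pairs $(z,s)$, and $z$ is fixed during an episode. In context $z$, the transitions and rewards of $s$ are those of $g(z)\in\mathcal G$. Here $\mathcal G$ is a known finite set of MDPs and $g$ is an arbitrary unknown map. The number of queries is
$$\widetilde O\big(A^2C^3H^8\varepsilon^{-6}\log(2|\mathcal G|)\log|\Pi|\big).$$

The notation $\widetilde O$ hides factors polylogarithmic in $K,A,C,H,1/\varepsilon,1/\delta$ and $\log|\Pi|$.

An MDP of rank $d$ has $K\le d$. To see this, choose a basis of maximum volume among the transition rows of a layer [AK08]. By Cramer's rule, every row has coefficients in $[-1,1]$, so it is dominated by the sum of the basis rows.

Part (a) thus contains the extensions of the Block MDP result requested in [KLS25]: low-rank MDPs, pushforward coverable MDPs, and ordinary concentrability in place of its pushforward version. It also applies to a disjoint union of any number of such MDPs, with the same $K$. The rank and the pushforward coverability of the union can be arbitrarily large, and two resets may almost never land in the same component.

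## 4 Main Ideas for the Lower Bound

The lower bound in Theorem 1 combines Theorem 2(b) with the following result.

**Theorem 4.** Let $0<\varepsilon\le1$ and $B=\lceil6400/\varepsilon^4\rceil$. If $(\rho,\ell)$ is not $(k,\varepsilon)$-predictable, then
$$\mathfrak n\big(B\,|\mathrm{supp}(\rho)|,\ \varepsilon^2/49\big)\ \ge\ \lfloor\varepsilon^4k/100\rfloor .$$

**Policies that bet on themselves.** Each context holds an independent environment from a hard prior. The tag tells each policy which sign to choose, so each policy places a bet on its own return. All policies but one bet by a fair coin and have value zero. The remaining policy has inside information and positive value. Later states do not show the tag, so resets to later layers cover every policy and reveal nothing about which one is informed.

**Hiding the informed policy.** The learner can compare the bets with its own value estimates. The informed bet must therefore be correlated with the true value, but almost uncorrelated with anything the learner can compute cheaply.

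To achieve this we charge a price $\lambda$ per query, and choose a probing rule that nearly minimizes prediction error plus expenditure. The informed policy bets on the residual that this rule leaves. The residual is large because prediction is hard. By near-optimality of the rule, each further query explains only $O(\lambda)$ of its variance. This bounds the information gained per query, however the learner divides its budget among contexts. Appendix B gives the proof.

## 5 PCE: Algorithm and Upper Bound

The algorithm uses a predictor as a black box. Set $\widehat V=0$ after layer $H$.

A *Bellman sample* at $x$ is obtained as follows. Run the predictor at $x$. For each action $a$, query $(x,a)$ to obtain $(r_a,x'_a)$, and run the predictor at $x'_a$. This defines, for all policies at once,
$$Y(\pi)=\widehat V_x(\pi)-\sum_a\pi(a\mid x)\big(r_a+\widehat V_{x'_a}(\pi)\big).$$
Every run of the predictor uses fresh queries and fresh randomness.

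**Algorithm 1: PCE (Predict, Certify, Eliminate).**

Set $\theta=\varepsilon/(7H\sqrt C)$, $T=\lceil4\ln(2|\Pi|/\delta)\rceil$, $m=\lceil162\,\theta^{-4}\ln(12T/\delta)\rceil$ and $\Pi_1=\Pi$. For $t=1,\dots,T$, while $\Pi_t\neq\emptyset$:

1. Let $\rho$ be uniform on $\Pi_t$. All runs of the predictor in this round use $\rho$.
2. **Predict.** Draw $m$ states from $d_1$ and run the predictor at each. Let $\widehat J(\pi)$ be the average prediction.
3. **Certify.** For each $h$, draw $x\sim\mu_h$ and take two independent Bellman samples $Y_h,Y'_h$ at $x$. Let $\widehat{\mathcal B}(\pi)$ be the average of $\frac1H\sum_hY_h(\pi)Y'_h(\pi)$ over $m$ independent repetitions.
4. Draw $\pi_t\sim\rho$. Let $v_t$ be its average return over $m$ episodes.
5. **Eliminate.** Form $\Pi_{t+1}$ by deleting every $\pi$ that satisfies both $\widehat{\mathcal B}(\pi)\le2\theta^2$ and $\widehat J(\pi)\le v_t+3\theta$.

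Return the policy $\pi_t$ with the largest $v_t$.

**Theorem 5.** Let $\varepsilon,\delta\in(0,1)$. Let $(M,\mu)$ be any environment, and let $\pi^\star\in\Pi$ satisfy $d_h^{\pi^\star}\le C\mu_h$ for all $h$. Suppose an $n$-query predictor satisfies, for every $\rho$ and $h$,
$$\mathbb E\big(\widehat V_y(\pi)-V^\pi(y)\big)^2\le(\theta/10)^2\qquad\text{for both }y=x\text{ and }y=x'. \tag{1}$$
Here $\pi\sim\rho$ and $x\sim\mu_h$ are independent, and $x'$ is the successor of $x$ under $\pi$. Then with probability at least $1-\delta$, PCE returns $\widehat\pi$ with $J(\widehat\pi)\ge J(\pi^\star)-\varepsilon$. It uses
$$O\big((n+1)\,AC^2H^5\varepsilon^{-4}\,T\log(T/\delta)\big)\quad\text{queries.}$$

**Why an average-case predictor is enough.** The predictor is accurate for most surviving policies, but it does not say for which. Step 3 supplies this information. The local simulator makes the two Bellman samples conditionally independent, so their product is an unbiased estimate of a squared Bellman residual. The resets turn a small residual into a valid bound on the value of $\pi^\star$.

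A policy that fails the test is simply kept. As the others are deleted, it gains weight under $\rho$, until the predictor must be accurate for it too. No estimate serves as a regression target for another, so errors add across layers and are not amplified.

## 6 Discussion

Hybrid resets remove the gap between evaluating a typical policy and finding the best one. Theorem 4 shows that in mixtures they do not make the typical policy easier to evaluate. Three limitations remain.

- *Computation.* The results are statistical. PCE enumerates the policy class, and the predictor behind Theorem 3 enumerates emulators.
- *Accuracy.* The two bounds of Theorem 1 use $D$ at different accuracies. We have not determined the optimal powers of $C$, $A$, $H$ and $\varepsilon$.
- *Closure.* Necessity is proved for mixtures with a sign decision. A particular class without this closure can be easier to learn than to predict.

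## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[Bai95] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[BKSN03] J. A. Bagnell, S. Kakade, J. Schneider and A. Ng. Policy search by dynamic programming. *NeurIPS*, 2003.

[CH20] K. Cheng and W. Hoza. Hitting sets give two-sided derandomization of small space. *CCC*, 2020.

[CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Fan53] K. Fan. Minimax theorems. *PNAS*, 1953.

[HSPB20] J. Harb, T. Schaul, D. Precup and P.-L. Bacon. Policy evaluation networks. arXiv:2002.11833.

[HYD18] T. Hashimoto, S. Yadlowsky and J. Duchi. Derivative free optimization via repeated classification. arXiv:1804.03761.

[Imp95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

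[JLR+23] Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

[KL02] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[KLS25] A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. *COLT*, 2025. arXiv:2504.05405.

[KoL17] P. Kothari and R. Livni. Agnostic learning by refuting. arXiv:1709.03871.

[KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.

[Li26] Gene Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772.

[LLS+26] Gaoyuan Li, Y. Liang, H. Shan, X. Wang, Z. Chen and J. Xin. When is online policy learning sample-efficient? arXiv:2612.24588.

[LW86] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

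[MFR24] Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

[Mun03] R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

[SDM+21] A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

[TTV09] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[Vad17] S. Vadhan. On learning vs. refutation. *COLT*, 2017.

## A Additional Related Works

**Agnostic Policy Learning.** The closest work is [KLS25], from which we take hybrid resets, policy emulators and the use of policy rollouts as tests. Jia et al. [JLR+23] characterize simulator-based learning by the spanning capacity of the policy class, in the worst case over all dynamics. Li et al. [LLS+26] determine the corresponding online thresholds. Prediction complexity depends on the environments as well, and it can be small for arbitrary policy classes. With online access, low-rank MDPs require a cost exponential in the rank [SDM+21]. With resets alone, even realizable classes can require superpolynomially many samples [Li26].

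**Upper Bound Techniques.** Double sampling of Bellman residuals is due to Baird [Bai95], and [MFR24] exploit it with a local simulator and a given value function class. Local consistency tests certify estimates for branching programs in [CH20]. Optimization by repeatedly classifying and discarding candidates appears in [HYD18]. Regression from policies to values was studied empirically in [HSPB20]. Appendix D uses correlated sampling, as in [KT02].

**Lower Bound Techniques.** Splitting a function into a predictable part and a residual that efficient tests cannot detect is the idea behind hard-core and regularity lemmas [Imp95, TTV09]. Equivalences between learning and refutation [Vad17, KoL17] are similar in spirit. The proof of Theorem 2(b) is a compression argument in the style of [LW86].

## B Proof of Lower Bounds

### B.1 Preliminaries

**Lemma 1.** If $(\rho,\ell)$ is not $(k,\varepsilon)$-predictable, there is a finitely supported prior $\Lambda$ on $\mathcal E$ under which every $k$-query predictor has mean squared error greater than $\varepsilon^2$. The prior can be taken invariant under negating rewards.

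*Proof.* There are finitely many deterministic $k$-query rules and finitely many transcripts, and outputs lie in $[-1,1]^\Pi$. So deterministic predictors form a compact metric space, on which the error in each environment is continuous. Randomized predictors are the probability measures on this space, and form a weakly compact convex set.

The worst-case error is lower semicontinuous, so it attains its minimum. By hypothesis that minimum exceeds $\varepsilon^2$. The minimax theorem [Fan53] gives $\min\sup=\sup\min$ for a bilinear function on two convex sets, when the first is compact and the function is continuous in that argument. Applying it to predictors and finitely supported priors yields $\Lambda$.

The optimal error is concave in the prior and unchanged by negating rewards. We may therefore average $\Lambda$ with its negation. ∎

Draw $(M,\mu)\sim\Lambda$ and $x\sim\mu_\ell$. A *transcript* $\tau$ consists of $x$ and a sequence of $|\tau|$ local queries with their responses.

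We use one fact repeatedly. Suppose queries are chosen from past responses and from randomness independent of $(M,\mu,x)$. Then the posterior, given $\tau$ and that randomness, is $\Lambda$ reweighted by $\mu_\ell(x)$ and by the probabilities of the responses. In particular it does not depend on the query rule. Define
$$g(\tau,\pi)=\operatorname{Var}\big(V^\pi(x)\mid\tau\big)\in[0,1],\qquad \bar g(\tau)=\mathbb E_{\pi\sim\rho}\,g(\tau,\pi).$$

### B.2 Proof of Theorem 4

We may assume $k\ge100/\varepsilon^4$. Fix a learner with $n\le\varepsilon^4k/100$ queries, and take $\Lambda$ from Lemma 1.

**Step 1: The probe.** Let $\lambda=4/(\varepsilon^2k)\le1$. Consider all randomized query rules that stop after a bounded number of queries, where the bound may depend on the rule. Choose one for which
$$\Phi=\mathbb E\,\bar g(\tau)+\lambda\,\mathbb E|\tau|$$
is within $\lambda$ of its infimum, and call it the *probe*. For its transcript $\tau$, define
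$$e_\pi=V^\pi(x)-\mathbb E[V^\pi(x)\mid\tau]\in[-2,2],\qquad \sigma_\pi^2=\mathbb E\,e_\pi^2\le1 .$$

Making no queries gives $\Phi\le1$, so the probe has $\mathbb E|\tau|\le2/\lambda$. Hence $\Pr(|\tau|>k)\le\varepsilon^2/2$. Consider the predictor that outputs posterior means if the probe finishes within $k$ queries, and zero otherwise. Its error is at most $\mathbb E_\rho\sigma_\pi^2+\varepsilon^2/2$, and by Lemma 1 it exceeds $\varepsilon^2$. Thus $\mathbb E_\rho\sigma_\pi^2>\varepsilon^2/2$, and
$$S=\{\pi:\sigma_\pi^2\ge\varepsilon^2/4\}\quad\text{satisfies}\quad\rho(S)\ge\varepsilon^2/4. \tag{2}$$

Now continue the probe by any bounded randomized rule, producing further queries and responses $\tau'$. Put
$$u_\pi=\mathbb E[V^\pi(x)\mid\tau,\tau']-\mathbb E[V^\pi(x)\mid\tau].$$
By the law of total variance, the continuation lowers the first term of $\Phi$ by $\mathbb E_\rho\mathbb E\,u_\pi^2$. Near-optimality of the probe gives
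$$\mathbb E_\rho\,\mathbb E\,u_\pi^2\le\lambda\big(\mathbb E|\tau'|+1\big). \tag{3}$$

**Step 2: The mixtures.** Let $I=\mathrm{supp}(\rho)\times[B]$, and let tags range over $\{\pm1\}^I$. For $j\in I$, write $\pi(j)$ for its first coordinate. The lifted policy $\pi_j^+$ chooses $b=\xi_j$ and then follows $\pi(j)$. The policy class is $\{\pi^+_j:j\in I\}$.

Use entry layer $\ell$ and $Z$ equally likely contexts, whose environments are drawn independently from $\Lambda$. In the mixture with index $j$, the tag given $(z,x)$ is generated as follows. Run the probe afresh in $M_z$ from $x$, and draw $\xi$ with density
$$1+\tfrac14\,\xi_j\,e_{\pi(j)} \tag{4}$$
relative to the uniform distribution. In the *null* mixture, $\xi$ is uniform.

Draw $j\sim q$, where $q$ is the product of $\rho(\cdot\mid S)$ and the uniform distribution on $[B]$. Then $q(j)\le1/B$. By (2), the law of $\pi(j)$ is at most $4\rho/\varepsilon^2$.

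**Step 3: No policy is good for many indices.** For a fixed policy $\pi'$ on the mixture, let $U_j(\pi')$ be its value under index $j$, averaged over the draw of the environments. Let $G(\xi)\in[-1,1]$ be its expected return from $(z,x,\xi)$, given $M_z$. Put $\widehat G(j)=\mathbb E_{\xi\sim\mathrm{Unif}}[\xi_jG(\xi)]$.

Negating the rewards of $M_z$ negates $G$ and preserves the law of $x$. So $G$ has mean zero under uniform tags, and (4) gives
$$U_j(\pi')=\tfrac14\,\mathbb E\big[e_{\pi(j)}\,\widehat G(j)\big].$$
For $\pi'=\pi_j^+$ we have $\widehat G(j)=V^{\pi(j)}(x)$. Therefore, for $j\in\mathrm{supp}(q)$,
$$U_j(\pi_j^+)=\sigma^2_{\pi(j)}/4\ge\varepsilon^2/16. \tag{5}$$
For arbitrary $\pi'$, Bessel's inequality gives $\sum_j\widehat G(j)^2\le1$. By Cauchy–Schwarz,
$$\mathbb E_{j\sim q}|U_j(\pi')|\le\tfrac14\Big(\sum_jq(j)\,\mathbb E\,\widehat G(j)^2\Big)^{1/2}\le\frac1{4\sqrt B}\le\frac{\varepsilon^2}{320}.$$
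Markov's inequality then yields
$$\Pr_{j\sim q}\big(U_j(\pi')>\varepsilon^2/32\big)\le1/10. \tag{6}$$

**Step 4: The learner cannot detect the index.** Draw in advance $n$ context labels for resets to the initial layer, and $n$ more for the other resets. They are all distinct with probability at least $1-2n^2/Z$, whatever the index. Condition on this event.

For $i\le n$, also draw in advance the $i$th initial state, with its probe transcript $\tau_i$ and tag $\xi^i$. Let $\tau'_i$ record the learner's queries to the MDP of that context, with the sign $b$ removed from the rewards. Define $e_{i,\pi}$ and $u_{i,\pi}$ as in Step 1.

Let $W$ consist of the labels, the learner's coins, everything it observes, and all pairs $(\tau_i,\xi^i)$. Write $\mathbb P_j$ and $\mathbb P_0$ for the laws of $W$ under index $j$ and under the null.

Under the null, the likelihood of $W$ has one factor for each context and one factor that involves no environment. So the environments are independent given $W$, and $\mathbb E_0[e_{i,\pi}\mid W]=u_{i,\pi}$. Under index $j$, the likelihood gains one factor (4) for each $i$. Averaging over the environments gives
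$$\frac{d\mathbb P_j}{d\mathbb P_0}(W)=\prod_{i=1}^n\Big(1+\tfrac14\,\xi^i_j\,u_{i,\pi(j)}\Big).$$
Under the null, $\xi^i$ is uniform and independent of $e_{i,\pi}$. Hence $\mathbb E_0[\xi_j^iu_{i,\pi}]=\mathbb E_0[\xi_j^ie_{i,\pi}]=0$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\tfrac1{16}\sum_{i=1}^n\mathbb E_0\,u_{i,\pi(j)}^2 .$$

Fix $i$. Under the null, $\tau_i'$ is produced by a valid continuation of the probe. That continuation simulates the learner, the uniform tags and all other contexts with private randomness. So (3) applies to each $i$. Since $\sum_i|\tau'_i|\le n$,
$$\mathbb E_{j\sim q}\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac1{16}\cdot\frac4{\varepsilon^2}\cdot2\lambda n=\frac{2n}{\varepsilon^4k}\le\frac1{50}.$$
By Pinsker's and Jensen's inequalities, $\mathbb E_{j\sim q}\,\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le1/10$.

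**Step 5: Conclusion.** The output $\widehat\pi$ is a function of $W$, and under the null it is independent of $j$. By (6) and Step 4, the event $U_j(\widehat\pi)\le\varepsilon^2/32$ has probability at least $4/5$ when $j\sim q$ and $W\sim\mathbb P_j$.

Given $(j,W)$, the environments of the other $Z-2n$ contexts are still independent draws from $\Lambda$. Each context contributes at most $1/Z$ in absolute value to the value of a policy. By Chebyshev's inequality, both $J(\widehat\pi)-U_j(\widehat\pi)$ and $J(\pi_j^+)-U_j(\pi^+_j)$ tend to zero in probability as $Z\to\infty$, uniformly over learners.

Together with (5), for large $Z$ we obtain $J(\pi^+_j)-J(\widehat\pi)>\varepsilon^2/49$ with probability at least $3/4$. Some fixed index and fixed choice of environments attains this failure probability. ∎

### B.3 Proof of Theorem 2(b)

Suppose $D(2\varepsilon)>k$. By Lemma 1 there are $\rho$, $\ell$ and $\Lambda$ such that every $k$-query rule has $\mathbb E\,\bar g(\tau)>4\varepsilon^2$.

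Draw $\pi_1,\dots,\pi_N$ independently from $\rho$. Run the assumed predictor for this list, padded to exactly $k$ queries. This is itself a randomized $k$-query rule. Posterior means minimize squared error, so
$$\mathbb E\,\frac1N\sum_{i=1}^Ng(\tau,\pi_i)\le\varepsilon^2. \tag{7}$$

Let $\omega$ consist of the environment, the state $x$, and a pre-drawn response for every query time and every state-action pair. It is independent of the list. Each query selects one of at most $k$ seen states and one of $A$ actions. Given $\omega$, the transcript therefore lies in a fixed set of size at most $(kA)^k$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, every fixed transcript $\tau$ satisfies
$$\mathbb E_{\pi_1,\dots,\pi_N}\exp\Big(\sum_i\big(\bar g(\tau)/2-g(\tau,\pi_i)\big)\Big)\le1 .$$
Sum this over the possible transcripts and apply Jensen's inequality. For the realized transcript we get
$$\mathbb E\sum_i\big(\bar g(\tau)/2-g(\tau,\pi_i)\big)\le k\ln(kA).$$
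With (7), this gives $\mathbb E\,\bar g(\tau)\le2\varepsilon^2+2k\ln(kA)/N\le4\varepsilon^2$, a contradiction. ∎

### B.4 Proof of the Lower Bound in Theorem 1

Put $\alpha=7\sqrt\varepsilon\le1$ and
$$k=\min\Big\{D(2\alpha)-1,\ \Big\lfloor\frac{\alpha^6N}{12802\ln(NA)}\Big\rfloor\Big\}.$$
Suppose $k\ge1$, and let $N'=\lceil k\ln(kA)/\alpha^2\rceil\le2k\ln(NA)/\alpha^2$. Since $D(2\alpha)>k$, Theorem 2(b) gives a pair $(\rho,\ell)$ with $|\mathrm{supp}(\rho)|\le N'$ that is not $(k,\alpha)$-predictable. We have $N'\lceil6400/\alpha^4\rceil\le N$, so Theorem 4 gives
$$\mathfrak n(N,\varepsilon)\ge\lfloor\alpha^4k/100\rfloor .$$
This inequality is trivial when $k\le0$. Substituting the value of $k$ proves the bound. ∎

## C Proof of Upper Bounds

### C.1 Proof of Theorem 5

Fix a round and condition on the past. Define $f^\pi(x)=\mathbb E\,\widehat V_x(\pi)$, with $f^\pi=0$ after layer $H$. Let
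$$\Delta^\pi(x)=f^\pi(x)-\mathbb E\big[r+f^\pi(x')\mid x,\ a\sim\pi(x)\big],$$
$$F(\pi)=\mathbb E_{x\sim d_1}f^\pi(x),\qquad \mathcal B(\pi)=\frac1H\sum_{h=1}^H\mathbb E_{x\sim\mu_h}\Delta^\pi(x)^2 .$$

**Concentration.** A Bellman sample lies in $[-3,3]$ and has conditional mean $\Delta^\pi(x)$. So $\widehat{\mathcal B}(\pi)$ is an average of $m$ independent variables in $[-9,9]$ with mean $\mathcal B(\pi)$. For each fixed $\pi$, Hoeffding's inequality shows that
$$|\widehat{\mathcal B}(\pi)-\mathcal B(\pi)|\le\theta^2,\qquad|\widehat J(\pi)-F(\pi)|\le\theta,\qquad|v_t-J(\pi_t)|\le\theta \tag{8}$$
hold together with probability at least $1-\delta/(2T)$.

**Soundness.** With probability at least $1-\delta/2$, (8) holds for $\pi^\star$ in every round. Telescoping along a trajectory gives
$$F(\pi^\star)-J(\pi^\star)=\sum_h\mathbb E_{x\sim d_h^{\pi^\star}}\Delta^{\pi^\star}(x).$$
By coverage and Cauchy–Schwarz, $|F(\pi^\star)-J(\pi^\star)|\le H\sqrt{C\,\mathcal B(\pi^\star)}$.

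If $\pi^\star$ is deleted in round $t$, then $\mathcal B(\pi^\star)\le3\theta^2$ and $F(\pi^\star)\le v_t+4\theta$. The output satisfies $J(\widehat\pi)\ge v_t-\theta$. Therefore
$$J(\pi^\star)-J(\widehat\pi)\le5\theta+H\sqrt{3C}\,\theta\le\varepsilon .$$

**Progress.** The true value function has zero Bellman residual, so
$$\Delta^\pi(x)=(f^\pi-V^\pi)(x)-\mathbb E\big[(f^\pi-V^\pi)(x')\mid x,\ a\sim\pi(x)\big].$$
By Jensen's inequality and (1),
$$\mathbb E_{\pi\sim\rho}\,\mathcal B(\pi)\le4\theta^2/100,\qquad\mathbb E_{\pi\sim\rho}\big(F(\pi)-J(\pi)\big)^2\le\theta^2/100 .$$
Draw $\pi\sim\rho$ independently of the round's data. Three events are relevant.

- By Markov's inequality, $\mathcal B(\pi)\le\theta^2$ and $|F(\pi)-J(\pi)|\le\theta$, except with probability $1/20$.
- The bounds (8) hold, except with probability $\delta/(2T)\le1/6$.
- By symmetry, $J(\pi)\le J(\pi_t)$ with probability at least $1/2$.

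All three occur with probability at least $1/4$. In that case $\widehat{\mathcal B}(\pi)\le2\theta^2$ and $\widehat J(\pi)\le J(\pi)+2\theta\le v_t+3\theta$, so $\pi$ is deleted.

Hence $\mathbb E|\Pi_{T+1}|\le(3/4)^T|\Pi|\le\delta/2$. With probability at least $1-\delta/2$, every policy is deleted, including $\pi^\star$. Combining this with soundness proves correctness. Each round uses $O(mHA(n+1))$ queries, which gives the stated total. ∎

**Lemma 2.** Condition (1) holds in each of the following cases.

(i) The environment is $C$-concentrable, and the predictor has squared error at most $\theta^2/(100C)$ under every $\mu_h$.

(ii) The predictor has squared error at most $\theta^2/(100A)$ from every fixed state.

*Proof.* Only $y=x'$ needs an argument. In case (i), for each $\pi$ the law of $x'$ is at most $C\mu_{h+1}$. In case (ii), it is at most $\sum_a\mathbb E_{x\sim\mu_h}P(\cdot\mid x,a)$. This measure has mass $A$ and does not depend on $\pi$. ∎

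### C.2 Proof of the Upper Bound in Theorem 1

A distribution on lifted policies induces a distribution on $\Pi$, which we pass to the predictor for $\mathcal E$.

From a state $(z,x,b)$, the simulator is that of $M_z$ with rewards multiplied by $b$. Together with $\mu^z$, this is a member of $\mathcal E$. After a reset to layer $k$, the law of $x$ given $(z,b)$ is $\mu^z_k$. So the predictor keeps its accuracy.

From an initial state $(z,x,\xi)$, move to $(z,x,+1)$ and run the predictor there. Multiply each policy's prediction by that policy's expected sign, which is known. This does not increase the error.

The mixture can thus be predicted to accuracy $\eta$ under each of its reset distributions with $D(\eta)+1$ queries. It is $2C$-concentrable and has horizon at most $2H$. By Lemma 2(i), the choice $\eta=\varepsilon/(280CH)$ gives (1). Theorem 5 with $\delta=1/3$ now gives the bound in terms of $D$. Rolling out each policy separately takes $O(NH\varepsilon^{-2}\log N)$ queries, which gives the bound in terms of $N$. ∎

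## D Emulators

### D.1 Proof of Theorem 2(a)

Run the scheme to obtain $\mathcal F$. If $L=0$, output its only member. Otherwise draw $m=\lceil3L/\varepsilon^2\rceil$ policies from $\rho$, and roll out each once from $x$. Given $x$ and $\mathcal F$, this yields independent regression examples with labels in $[-1,1]$ and regression function $\pi\mapsto V^\pi(x)$.

For labels and predictions in $[-1,1]$, squared loss is $\frac18$-exp-concave. The exponentially weighted average forecaster over $\mathcal F$ therefore has regret at most $8\ln|\mathcal F|$ on every sequence [CL06, Theorem 3.2].

Output the average of its $m$ prediction functions. Each is independent of the example on which it is scored. By convexity, the output has expected squared error at most
$$\min_{f\in\mathcal F}\mathbb E_{\pi\sim\rho}\big(f(\pi)-V^\pi(x)\big)^2+8L/m .$$
The expectation of this quantity is at most $4\varepsilon^2$. ∎

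The same proof shows that a scheme valid from every fixed state gives a predictor valid from every fixed state.

### D.2 Proof of Corollary 1

The upper bound in Theorem 1 gives (2)$\Rightarrow$(1). For the converse, apply the lower bound with $N=\max\{2,D(14\sqrt\varepsilon)\}$. It shows that $N/\operatorname{polylog}N$ is polynomial, so $N$ is polynomial.

Theorem 2 gives (3)$\Rightarrow$(2) and (4)$\Rightarrow$(2). Finally, a predictor is an emulator scheme with $L=0$, and it satisfies the hypothesis of Theorem 2(b) with $k=D(\varepsilon)+1$ and $N=\lceil k\ln(kA)/\varepsilon^2\rceil$. ∎

### D.3 Existence of Emulators Under Local Pushforward Coverability

**Lemma 3.** Let $0<\eta\le1/2$. For MDPs with local pushforward coverability at most $K$, there is an $(n,L,3\eta)$-emulator scheme, valid from every state, with
$$n=\widetilde O(KH^3/\eta^4),\qquad L=\widetilde O(KAH^2/\eta^4).$$

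*Proof.* Fix $x\in\mathcal X_h$ and $\rho$. For $k>h$, let $\bar d_k$ be the law of $x_k$ when a policy drawn from $\rho$ is run from $x$. Set
$$\beta=\frac{\eta^2}{KH},\qquad w=\Big\lceil\frac2\beta\ln\frac H{\eta^2}\Big\rceil .$$

**The scheme.** For each $k>h$, draw a *pool* of $w$ independent states from $\bar d_k$, using a separate rollout for every entry of every pool. The pool of layer $h$ is $\{x\}$.

A *wiring* assigns two things to each pool entry and action. The first is a reward in $(\eta/H)\mathbb Z\cap[-1,1]$. The second is either an entry of the next pool or the symbol "stop". A wiring is a deterministic tabular MDP on observed states, so the learner can compute the value of any policy in it. The number of wirings is at most $\big((w+1)(2H/\eta+1)\big)^{wAH}$.

Draw $\lceil\eta^{-2}\rceil$ independent systems of pools. A member of $\mathcal F$ is obtained by choosing one wiring for each system, averaging the resulting values, and clipping to $[-1,1]$. This gives the stated $n$ and $L$.

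**A random wiring.** It remains to show that $\mathcal F$ contains an accurate function. The construction below uses the true MDP and appears only in the analysis.

Let $m_k(y')=\max_{y,a}P(y'\mid y,a)$, with the maximum as in Definition 5. Put $G_k=\{y':\bar d_k(y')\ge\beta m_k(y')\}$. Then $\bar d_k(G_k^c)\le\beta K$.

Give each entry and action its true mean reward, rounded toward zero. To wire an entry $y$ of layer $k-1$ under action $a$, write $p=P(\cdot\mid y,a)$ and scan the next pool $y_1,\dots,y_w$. At $y_i$, using fresh randomness:

- link to $y_i$ with probability $\beta\,p(y_i)\mathbf 1\{y_i\in G_k\}/(2\bar d_k(y_i))$;
- choose "stop" with probability $\beta\,p(G_k^c)/2$;
- otherwise move on to $y_{i+1}$.

If the pool is exhausted, choose "stop". The two probabilities are each at most $1/2$, because $p\le m_k$ and $\beta\le1$.

Average over $y_i\sim\bar d_k$. Each step of the scan links to a given state $y'\in G_k$ with probability $\beta p(y')/2$, and stops with probability $\beta p(G_k^c)/2$. So the pool is exhausted with probability $(1-\beta/2)^w\le\eta^2/H$. Otherwise the outcome has law $p$, with $G_k^c$ replaced by "stop".

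**Accuracy.** Fix $\pi$. Its path through the wiring up to layer $k-1$ is independent of pool $k$ and of the scans of that pool. Averaged over pools and wiring, the path is therefore a true trajectory of $\pi$ that may be cut short. It is cut on entering some $G_k^c$, and independently with probability at most $\eta^2/H$ at each step.

Let $\kappa(\pi)$ be the probability that it is cut. Then
$$\mathbb E_{\pi\sim\rho}\,\kappa(\pi)\le\sum_{k>h}\bar d_k(G_k^c)+\eta^2\le2\eta^2 .$$

Let $X(\pi)$ be the value of $\pi$ in the random wiring. Every path in this wiring is feasible in the true MDP, so $|X(\pi)|\le1$. Cutting and rounding give $|\mathbb E X(\pi)-V^\pi(x)|\le\kappa(\pi)+\eta$. Since $\kappa^2\le\kappa$, the squared bias averaged over $\rho$ is at most $6\eta^2$.

The average over $\lceil\eta^{-2}\rceil$ independent systems has variance at most $\eta^2$. It is a member of $\mathcal F$, and its expected squared error is at most $7\eta^2\le(3\eta)^2$. ∎

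### D.4 Proof of Theorem 3

By Lemma 2(ii), Theorem 5 applies to any predictor whose accuracy from every state is
$$\eta=\frac{\varepsilon}{70H\sqrt{AC}}.$$

(a) Lemma 3 and Section D.1 give such a predictor with $\widetilde O(KAH^3/\eta^6)$ queries.

(b) From a state $(z,s)$, each model in $\mathcal G$ determines a value for every policy, since the learner knows $\pi(\cdot\mid z,\cdot)$. One of these $|\mathcal G|$ functions is exactly correct. This is an emulator scheme with $n=0$ and $L=\ln|\mathcal G|$. Section D.1 gives a predictor with $O(H\log(2|\mathcal G|)/\eta^2)$ queries.

Substituting these two bounds into Theorem 5 completes the proof. ∎
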